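# Quantum PageRank under a fluctuating Google matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what quantum PageRank measures when a small analytic perturbation of the Google matrix is redrawn at random at each step of the walk. For a generic perturbation of size $\varepsilon$, the time-averaged ranking passes through a sequence of deterministic plateaus. The $k$-th plateau lasts from time $\varepsilon^{-2k}$ to time $\varepsilon^{-2k-2}$, and is given explicitly by the Taylor coefficients of order at most $k$. If only the damping factor fluctuates, there is a single transition, at time $\varepsilon^{-2}$. On almost every web, the rank of a page then converges to its expected share of the edges of a uniform spanning tree of an auxiliary graph. This tree rank depends neither on the damping factor nor on the law of the noise, and changing the links of $r$ out of $N$ pages moves it by $O(r/N)$.

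**Key words:** Quantum walk, PageRank, random perturbation, metastability, uniform spanning tree.

## 1. Introduction

Quantum walks give quantum counterparts of many algorithms based on Markov chains. Szegedy [18] attached such a walk to every stochastic matrix. Paparo and Martin-Delgado [15] applied his construction to the Google matrix [1], and ranked the pages by the time-averaged position of the walker.

The robustness of this ranking has been studied for perturbations that stay fixed during the walk. The experiments in [16, 14] found it less dependent on the damping factor than classical PageRank. Honda [6] considered an analytic family $G(\chi)$ of Google matrices and expanded the rank at a given time in powers of $\chi$. He also pointed out that the long-time limit need not be analytic. Other fixed perturbations of Szegedy's walk are treated in [2, 4].

The walk, however, uses the Google matrix again at every step, and an implementation will not reproduce $\chi$ exactly each time. We therefore ask: *which ranking is computed if $\chi$ fluctuates?* The classical answer is simple, because a surfer who uses independent random matrices follows their mean. (A damping factor drawn only once is a different model [3].)

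The closest work on the quantum side is the following. Santos, Portugal and Fragoso [17] bounded the hitting time of Szegedy's walk on a randomly changing undirected graph. Novotný, Alber and Jex [13] reduced the limit of any iterated random unitary operation to a system of commutation relations, and this method was applied to percolated walks in [7]. A general spectral description of metastability in open quantum systems is given in [12]. To our knowledge, neither the limit nor the time scales have been determined for quantum PageRank.

We determine both. The $k$-th Taylor coefficients in Honda's expansion become visible at time $\varepsilon^{-2k}$, where $\varepsilon$ is the size of the fluctuation. Between two such times the ranking rests at an explicit value. A generic linear perturbation ends by making all pages equal. A fluctuating damping factor leads instead to a new ranking, described by spanning trees.

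Section 2 fixes the notation, and Section 3 recalls quantum PageRank and formulates the problem. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Terms and notations

The pages are $1,\dots,N$. We work in $\mathcal H=\mathbb R^N\otimes\mathbb R^N$, with orthonormal basis $|j,i\rangle$ and swap operator $S|j,i\rangle=|i,j\rangle$. The all-ones vector of $\mathbb R^N$ is $\mathbf e$, and $J=\mathbf e\mathbf e^{\rm T}$.

The Euclidean and operator norms are written $\|\cdot\|$. For matrices we also use $\langle X,Y\rangle=\operatorname{tr}X^{\rm T}Y$, the associated norm $\|\cdot\|_F$, and $[X,Y]=XY-YX$. A *density matrix* is a positive semidefinite symmetric matrix of trace one. A matrix is *scalar on* a subspace if that subspace lies in one of its eigenspaces.

The letter $C$ denotes positive constants that do not depend on the time or on the noise size $\varepsilon$.

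## 3. Background

### 3.1. Google matrix and PageRank

A *web* is a $0$–$1$ matrix $A=[a_{ji}]$, where $a_{ji}=1$ means that page $j$ links to page $i$. As usual, a dangling page is regarded as linking to all pages. Put $D_j=\sum_i a_{ji}$ and $D=\operatorname{diag}(D_j)$. The Google matrix $G_\alpha$ with damping factor $\alpha\in(0,1)$ has entries

$$g_{ji}=\frac{\alpha a_{ji}}{D_j}+\frac{\beta}{N},\qquad \beta=1-\alpha. \tag{3.1}$$

Its stationary distribution is the classical PageRank. To allow weighted links, we call any positive row-stochastic matrix $G$ a Google matrix.

The matrix $G$ is *reversible* if $\pi_jg_{ji}=\pi_ig_{ij}$ for some positive vector $\pi$. This forces $g_{hi}g_{ij}g_{jh}=g_{hj}g_{ji}g_{ih}$ for all $h,i,j$. Hence one directed triangle of unreciprocated links makes every $G_\alpha$ non-reversible.

### 3.2. Quantum PageRank

Define an isometry $\Psi:\mathbb R^N\to\mathcal H$ by

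$$\Psi|j\rangle=|\psi_j\rangle=\sum_i\sqrt{g_{ji}}\,|j,i\rangle,$$

and set

$$B=\Psi\Psi^{\rm T},\qquad U=S(2B-I),\qquad T=\Psi^{\rm T}S\Psi=\big[\sqrt{g_{ij}g_{ji}}\,\big].$$

The walk starts from $\psi(0)=N^{-1/2}\Psi\mathbf e$, and one time step consists of two applications of $U$. The rank of page $i$ at time $m$ is $\sum_j|\langle j,i|U^{2m}\psi(0)\rangle|^2$ [15]. Its time average converges to a limit $I_\infty(i)$.

**Lemma 3.1** (cf. [18]). *Let $G$ be non-reversible. The largest eigenvalue $\lambda_1$ of $T$ is simple and has a positive unit eigenvector $\varphi$. The other eigenvalues satisfy $|\lambda|<\lambda_1<1$.*

*If $Tx=(\cos\theta)x$ with $x\neq0$, then $U$ rotates the plane spanned by $\Psi x$ and $S\Psi x$ through the angle $\theta$. The planes obtained from an orthonormal eigenbasis are mutually orthogonal. If $H_d$ is their sum, then $U=-S$ on $H_d^\perp$.*

*Proof.* Apply the Perron–Frobenius theorem to $T$. We have $\lambda_1=\langle\Psi\varphi,S\Psi\varphi\rangle\le1$, and equality would give $\varphi_j^2g_{ji}=\varphi_i^2g_{ij}$. The rest follows from $U\Psi=S\Psi$, $US\Psi=2S\Psi T-\Psi$, and $B=0$ on $H_d^\perp$. ∎

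We call $\Pi=\operatorname{span}\{\Psi\varphi,S\Psi\varphi\}$ the *Perron plane*.

### 3.3. Formulation and settings

As in [6], let $G(\chi)=G+\chi G^{(1)}+\chi^2G^{(2)}+\cdots$ be analytic near $0$, and a Google matrix for real $\chi$. The corresponding operators have expansions

$$\Psi(\chi)=\sum_{l\ge0}\chi^l\Psi_l,\qquad B(\chi)=\sum_{l\ge0}\chi^lB^{(l)},\qquad U(\chi)=\sum_{l\ge0}\chi^lU^{(l)}.$$

Let $\xi_1,\xi_2,\dots$ be independent and identically distributed (i.i.d.) in $[-1,1]$. The fluctuating walk is

$$\psi(m)=V_m\psi(m-1),\qquad V_m=U(\varepsilon\xi_{2m})\,U(\varepsilon\xi_{2m-1}). \tag{3.2}$$

Its time-averaged state and rank are

$$\rho_\varepsilon(t)=\frac1t\sum_{m=0}^{t-1}|\psi(m)\rangle\langle\psi(m)|,\qquad \bar I_\varepsilon(t,i)=\sum_j\langle j,i|\rho_\varepsilon(t)|j,i\rangle .$$

These are random variables, since we do not average over the noise. Our results concern $\rho_\varepsilon(t)$ itself. They therefore also cover the convention of [6], in which the sum over $j$ is taken inside the modulus.

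Put $\Lambda_{ab}=\Psi_a^{\rm T}\Psi_b$ and $T_{ab}=\Psi_a^{\rm T}S\Psi_b$. The matrices $\Lambda_{ab}$ are diagonal, and

$$\Lambda_{00}=I,\qquad \Lambda_{01}=\Lambda_{10}=0,\qquad \Lambda_{11}=\tfrac14\operatorname{diag}(F_j),\qquad F_j=\sum_i\frac{(g^{(1)}_{ji})^2}{g_{ji}}. \tag{3.3}$$

Let $M$ be the smallest subspace of $\mathbb R^N$ that contains $\varphi$ and is invariant under $\Lambda_{ab}$ and $T_{ab}$ for $a,b\in\{0,1\}$. We assume:

- **(A1)** $G$ is non-reversible.
- **(A2)** $M$ contains $\mathbf e$ and is invariant under $\Lambda_{ab}$ and $T_{ab}$ for all $a,b\ge0$.

If the $F_j$ are distinct, the vectors $\Lambda_{11}^n\varphi$ span $\mathbb R^N$, so (A2) holds with $M=\mathbb R^N$. We shall see that (A2) also holds on every web when the perturbed parameter is the damping factor.

## 4. Main results

**Definition 4.1.** Let

$$K_k=\sum_{l=0}^k(\Psi_lM+S\Psi_lM),\qquad K_\infty=\bigcup_kK_k .$$

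Let $P_k$ be the orthogonal projection onto $K_k$, and let $d_k=\dim K_k$. The *$k$-th plateau rank* is

$$I^{[k]}(i)=\frac1{d_k}\sum_j\langle j,i|P_k|j,i\rangle .$$

**Theorem 4.1.** *Assume (A1) and (A2). Let $k\ge1$, and let the support of $\xi_1$ contain at least $k+1$ points. The following hold for all sufficiently small $\varepsilon>0$ and all $t\ge1$.*

*(i) If $\mathbb E\xi_1=0$, then $\mathbb E\|\rho_\varepsilon(t)-\rho_0(t)\|_F^2\le Ct\varepsilon^2$.*

*(ii) We have*

$$\mathbb E\Big\|\rho_\varepsilon(t)-\frac{P_k}{d_k}\Big\|_F^2\le C\Big(\varepsilon+\frac1{\sqrt{t\varepsilon^{2k}}}+t\varepsilon^{2k+2}\Big). \tag{4.1}$$

*(iii) If $K_k=K_\infty$, the last term of (4.1) can be omitted, and $\rho_\varepsilon(t)\to P_k/d_k$ almost surely as $t\to\infty$.*

*The same conclusions hold for $V_m=U(\varepsilon\xi_m)^2$, provided that $\lambda+\lambda'\ne0$ for all eigenvalues $\lambda,\lambda'$ of $T$.*

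Thus, for centred noise with infinite support, the following convergence holds in probability as $\varepsilon\to0$:

$$\bar I_\varepsilon(t,i)\longrightarrow\begin{cases}I_\infty(i),&1\ll t\ll\varepsilon^{-2},\\[2pt] I^{[k]}(i),&\varepsilon^{-2k}\ll t\ll\varepsilon^{-2k-2}\quad(k\ge1).\end{cases}$$

The next statement shows that arbitrarily many different plateaus can occur.

**Corollary 4.1.** *Let $G$ be non-reversible and $G(\chi)=G+\chi G^{(1)}$. Suppose that the $F_j$ are distinct, and that within each row the ratios $g^{(1)}_{ji}/g_{ji}$ are distinct. Then $I^{[k]}(i)=1/N$ for all $i$ and all $k\ge N-1$.*

*If moreover $g_{j1}>1-N^{-2}$ for all $j$, then*

$$\frac{1-N^{-2}}{2(k+1)}<I^{[k]}(1)\le\frac1{k+1}\qquad(1\le k\le N-1),$$

*and $I^{[k+1]}(1)<I^{[k]}(1)$ for at least $N/2-2$ values of $k\ge1$.*

Among the matrices $G^{(1)}$ with zero row sums, the two distinctness conditions exclude only a proper algebraic subset.

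We now turn to the damping factor. For $s,s'\in\{0,1\}$, let $A_{ss'}$ be the $0$–$1$ matrix whose $(j,i)$ entry is $1$ exactly when $a_{ji}=s$ and $a_{ij}=s'$. Let $M_A$ be the smallest subspace that contains $\mathbf e$ and is invariant under $D$ and these four matrices. We call the web *nondegenerate* if $M_A=\mathbb R^N$. Put

$$L_s|j\rangle=\sum_{i:\,a_{ji}=s}|j,i\rangle,\qquad K_A=\sum_{s=0,1}(L_sM_A+SL_sM_A).$$

**Definition 4.2.** Let $\Gamma$ be the bipartite graph with left vertices $(j,s)$ and right vertices $(i,s)'$, where $i,j$ are pages and $s\in\{0,1\}$. For every ordered pair $(j,i)$ it has one edge $[j,i]$, which joins $(j,a_{ji})$ to $(i,a_{ij})'$.

Choose a uniform spanning tree in each component of $\Gamma$. Let $\mathcal T$ be their union and $d$ its number of edges. The *tree rank* of page $i$ is

$$\tau(i)=\frac1d\,\mathbb E\,\#\{j:[j,i]\in\mathcal T\}.$$

**Theorem 4.2.** *Let $A$ be a web.*

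*(i) Suppose that successive applications of $U$ use i.i.d. damping factors in $(0,1)$ that are not almost surely constant. Suppose also that $G_\alpha$ is non-reversible for some $\alpha\in(0,1)$ in their support. The initial state may be formed with any damping factor.*

*Then the time-averaged state converges almost surely to the orthogonal projection onto $K_A$ divided by $\dim K_A$. If the web is nondegenerate, the time-averaged rank of each page $i$ converges almost surely to $\tau(i)$.*

*(ii) If $G_\alpha$ is non-reversible, the family $G(\chi)=G_{\alpha+\chi}$ satisfies (A2), and $K_1=K_\infty=K_A$. Theorem 4.1 therefore applies, with a single transition at times of order $\varepsilon^{-2}$.*

*(iii) Let each link be present independently with probability $1/2$. With probability tending to $1$ as $N\to\infty$, the web is nondegenerate, every $G_\alpha$ is non-reversible, and $\Gamma$ is connected, so that $d=4N-1$.*

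**Proposition 4.1.** *The tree rank has the following properties.*

*(i) It does not change if a page with $D_j<N$ replaces its set of out-links by the complementary set.*

*(ii) If two webs differ only in the out-links of $r$ pages, then*

$$\frac12\sum_i|\tau(i)-\tau'(i)|\le\frac{2r}{\max(d,d')}\le\frac{2r}{2N-1}.$$

*(iii) Suppose that $a_{ij}a_{ji}=0$ for all $i,j$, and that all in-degrees and out-degrees are at most $\Delta$. Put $\delta=\sqrt{\Delta/N}$ and $w_i=\sum_ja_{ji}/D_j$. As $\delta\to0$, uniformly in $i$,*

$$\tau(i)=\frac1N\Big(1+\frac{w_i-1}4\Big)\big(1+O(\delta)\big). \tag{4.2}$$

*By contrast, for a fixed damping factor $\alpha$ and no noise,*

$$\sum_i\Big|I_\infty(i)-\frac1N\Big(1+\frac{w_i-1}{4-2\alpha}\Big)\Big|=O_\alpha(\delta). \tag{4.3}$$

Classical PageRank satisfies no bound like (ii), since one highly ranked page can redirect a fixed share of the total rank.

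**Remark 4.1.** The limits $\varepsilon\to0$ and $t\to\infty$ do not commute. Let $N$ be large and even. Take the links $j\to j+1$ for all $j$ and $j\to j+2$ for even $j$, modulo $N$, together with $N\to3$.

Only page $N$ has out-degree $3$, so $|N\rangle\in M_A$. The pages linking to any given page have distinct out-degrees. Applying $A$ and then a function of $D$, we see that $|i\rangle\in M_A$ implies $|i-1\rangle\in M_A$. So the web is nondegenerate. It is non-reversible because $g_{45}g_{56}g_{64}>g_{46}g_{65}g_{54}$.

With three exceptions, $w_i$ equals $3/2$ for even $i$ and $1/2$ for odd $i$. Without noise, the even pages therefore hold $\frac12+\frac1{16-8\alpha}+o(1)$ of the rank, about $0.609$ at $\alpha=0.85$. Under any i.i.d. fluctuation of $\alpha$, however small, they hold $\frac9{16}+o(1)$.

## 5. Proofs of the main results

Theorem 4.1 rests on two estimates. The walk mixes inside $K_k$ within time $\varepsilon^{-2k}$, and it needs time $\varepsilon^{-2k-2}$ to leave $K_k$. We assume (A1) and (A2) in Subsections 5.1–5.5.

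### 5.1. The subspace generated by the Perron plane

The following two lemmas replace any assumption that the spectrum of $T$ is simple. The use of a cyclic vector to exclude symmetries is familiar from quantum control on graphs [5].

**Lemma 5.1.** *Let $k\ge1$. If a subspace $E$ contains $\Pi$ and is invariant under $S,B^{(0)},\dots,B^{(k)}$, then $E\supset K_k$.*

*Proof.* Let $M'=\{x:\Psi_0x\in E\}$, so that $\varphi\in M'$. By (3.3),

$$B^{(0)}=\Psi_0\Psi_0^{\rm T},\qquad B^{(1)}\Psi_0=\Psi_1,\qquad B^{(0)}B^{(1)}=\Psi_0\Psi_1^{\rm T}.$$

Hence $\Psi_aM'\subset E$ and $\Psi_a^{\rm T}E\subset M'$ for $a=0,1$. It follows that $M'$ is invariant under $\Lambda_{ab}$ and $T_{ab}$ for $a,b\le1$. Therefore $M\subset M'$.

For $x\in M$ and $l\le k$,

$$\Psi_lx=B^{(l)}\Psi_0x-\sum_{a<l}\Psi_a\Lambda_{l-a,0}\,x .$$

By (A2) and induction on $l$, we get $\Psi_lM\subset E$. Finally, $E$ is invariant under $S$. ∎

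**Lemma 5.2.** *Let $R_0=2B-I$, let $R_1,\dots,R_k$ be symmetric matrices, and put $\tilde R_a=SR_aS$. Suppose that a symmetric matrix $Y$ commutes with $\tilde R_aR_0$ and $\tilde R_0R_a$ for $0\le a\le k$. Then $Y$ is scalar on a subspace that contains $\Pi$ and is invariant under $S,R_0,\dots,R_k$.*

*Proof.* The algebra $\mathcal A$ of matrices commuting with $Y$ is closed under transposition and contains $U^2=\tilde R_0R_0$. By Lemma 3.1, $\Pi$ is the eigenspace of $U^2+U^{-2}$ for the eigenvalue $4\lambda_1^2-2$. So $Y$ preserves $\Pi$. On $\Pi$ it commutes with a rotation through $2\arccos\lambda_1\in(0,\pi)$. Being symmetric, it is scalar on $\Pi$.

Let $\mathcal R=\{R_a,\tilde R_a:0\le a\le k\}$. Since $R_aR_0=(\tilde R_0R_a)^{\rm T}(\tilde R_0R_0)$, we have $XR_0\in\mathcal A$ for all $X\in\mathcal R$. Hence $XX'=(XR_0)(X'R_0)^{\rm T}\in\mathcal A$ for all $X,X'\in\mathcal R$.

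Let $E$ be the sum of the spaces $W\Pi$, where $W$ runs over the products of an even number of elements of $\mathcal R$. Then $Y$ is scalar on $E$. Since $S\Pi=R_0\Pi=\Pi$, we have

$$SW\Pi=(SWS)\Pi\subset E,\qquad R_aW\Pi=(R_aWR_0)\Pi\subset E.$$

So $E$ has the required invariance. ∎

### 5.2. Mixing inside $K_k$

Let $\Phi(Y)=\mathbb E\,V_1YV_1^{\rm T}$. Since $V_1$ is orthogonal,

$$\mathbb E\|[V_1,Y]\|_F^2=2\langle Y,Y-\Phi Y\rangle . \tag{5.1}$$

In particular, $\Phi Y=Y$ if and only if $Y$ commutes with $V_1$ almost surely, as in [13].

**Lemma 5.3.** *For every symmetric $Y$ there is a symmetric $Y'$, scalar on $K_k$, such that*

$$\|Y-Y'\|_F\le C\Big(\varepsilon\|Y\|_F+\varepsilon^{-k}\langle Y,Y-\Phi Y\rangle^{1/2}\Big),$$

*where $C$ does not depend on $Y$.*

*Proof.* Taylor's formula gives

$$V_1=\sum_{a+b\le k}\varepsilon^{a+b}\xi_2^a\xi_1^b\,U^{(a)}U^{(b)}+O(\varepsilon^{k+1}).$$

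The support of $\xi_1$ has at least $k+1$ points, so these monomials are linearly independent in $L^2$. Thus, for $\varepsilon\le1$,

$$\varepsilon^k\sum_{a+b\le k}\|[U^{(a)}U^{(b)},Y]\|_F\le C\big(\mathbb E\|[V_1,Y]\|_F^2\big)^{1/2}+C\varepsilon^{k+1}\|Y\|_F .$$

Consider the linear map $Y\mapsto([U^{(a)}U^{(b)},Y])_{a+b\le k}$ on symmetric matrices. It does not depend on $\varepsilon$, and it is bounded below on the orthogonal complement of its kernel. Let $Y'$ be the orthogonal projection of $Y$ onto the kernel. The stated bound follows from (5.1).

If $R_a$ are the Taylor coefficients of $2B(\chi)-I$, then $U^{(a)}U^{(b)}=\tilde R_aR_b$. Lemmas 5.2 and 5.1 show that $Y'$ is scalar on $K_k$. ∎

Write $\ell(Y)=\operatorname{tr}((I-P_k)Y)$ for the mass of $Y$ outside $K_k$.

**Lemma 5.4.** *If $X$ is a density matrix and $Y=\frac1s\sum_{n=0}^{s-1}\Phi^nX$, then*

$$\|Y-P_k/d_k\|_F\le C\big(\varepsilon+(s\varepsilon^{2k})^{-1/2}\big)+2\ell(Y).$$

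*Proof.* The matrix $Y$ is a density matrix, and $\|Y-\Phi Y\|_F\le2/s$. Lemma 5.3 gives $Y'=cP_k+Y''$, with $Y''$ supported on $K_k^\perp$, such that

$$\eta:=\|Y-Y'\|_F\le C\big(\varepsilon+(s\varepsilon^{2k})^{-1/2}\big).$$

Compressing to $K_k^\perp$ gives $\|Y''\|_F\le\ell(Y)+\eta$. Taking the trace on $K_k$ gives $|cd_k-1|\le\ell(Y)+\sqrt{d_k}\,\eta$. Hence $\|Y-P_k/d_k\|_F\le3\eta+2\ell(Y)$. ∎

### 5.3. Escape from $K_k$

One step moves a unit vector of $K_\infty\cap K_k^\perp$ by $O(\varepsilon^{k+1})$. Adding these errors controls the walk only for $t\ll\varepsilon^{-k-1}$, which is too short. There is also no spectral gap to use, because $U^2=I$ on all of $H_d^\perp$. We use instead a sector condition, a tool borrowed from central limit theory for non-reversible Markov processes [8].

**Lemma 5.5.** *Let $\gamma>0$. Let $O_1,O_2,\dots$ be i.i.d. orthogonal matrices, each of whose eigenvalues either equals $1$ or has real part at most $1-\gamma$. Then, for every unit vector $v$ and every $t\ge1$,*

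$$\frac1t\sum_{n=0}^{t-1}\mathbb E\|O_n\cdots O_1v-v\|^2\le\frac{12\,t}{\gamma^2}\,\mathbb E\|O_1v-v\|^2 .$$

*Proof.* Put $\kappa=2/\gamma$ and $L=I-\mathbb EO_1$. The matrix $I-O_1$ is normal, and its eigenvalues satisfy $|z|\le\kappa\operatorname{Re}z$. Apply the Cauchy–Schwarz inequality first in an eigenbasis and then to the expectation. For real $x,y$ this gives

$$|\langle y,Lx\rangle|\le\kappa\,\langle y,Ly\rangle^{1/2}\langle x,Lx\rangle^{1/2}. \tag{5.2}$$

Let $x=(I+tL)^{-1}v$, so that $v-x=tLx$. Then $\langle v-x,Lx\rangle\ge0$, that is, $\langle x,Lx\rangle\le\langle v,Lx\rangle$. By (5.2), $\langle v,Lx\rangle\le\kappa^2\langle v,Lv\rangle$. Therefore

$$2-2\langle v,x\rangle=2t\langle v,Lx\rangle\le\kappa^2t\,\mathbb E\|O_1v-v\|^2 .$$

On the other hand, $x=\sum_{n\ge0}c_n(\mathbb EO_1)^nv$, where the weights $c_n=t^{-1}(1+1/t)^{-n-1}$ sum to one. By independence,

$$2-2\langle v,x\rangle=\sum_{n\ge0}c_n\,\mathbb E\|O_n\cdots O_1v-v\|^2 .$$

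Since $c_n\ge1/(3t)$ for $n<t$, the lemma follows. ∎

**Lemma 5.6.** *The space $K_\infty$ is invariant under $U(\chi)$ for small $\chi$, and $\mathbb E\,\ell(\rho_\varepsilon(t))\le Ct\varepsilon^{2k+2}$.*

*Proof.* By (A2), $\Psi(\chi)^{\rm T}K_\infty\subset M$. Also $\Psi(\chi)M\subset K_\infty$. This proves the invariance. As $\psi(0)\in K_0$, the walk stays in $K_\infty$.

The space $K_\infty\cap K_k^\perp$ is invariant under $S$. It therefore has an orthonormal basis of vectors $v$ with $Sv=\sigma v$, where $\sigma=\pm1$. Fix such a $v$. For $l\le k$, the vector $\Psi_l^{\rm T}v$ lies in $M$ and is orthogonal to $M$, so it vanishes. Hence $\|B(\chi)v\|\le C|\chi|^{k+1}$.

Put $O_n=-\sigma U(\varepsilon\xi_n)$. Then

$$\|O_1v-v\|=2\|B(\varepsilon\xi_1)v\|\le C\varepsilon^{k+1}.$$

By Lemma 3.1 and continuity, Lemma 5.5 applies for small $\varepsilon$ with $\gamma=(1-\lambda_1)/2$.

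Let $W=O_{2m}\cdots O_1=V_m\cdots V_1$. Since $\langle Wv,W\psi(0)\rangle=\langle v,\psi(0)\rangle=0$, we have $|\langle v,\psi(m)\rangle|\le\|Wv-v\|$. Apply Lemma 5.5 with $2t$ in place of $t$, and sum over the basis. ∎

### 5.4. Proof of Theorem 4.1 for the walk (3.2)

Write $X_m=|\psi(m)\rangle\langle\psi(m)|$ and $\rho=\rho_\varepsilon(t)$.

(i) We have $\|\mathbb EV_1-U^2\|\le C\varepsilon^2$, and both matrices are contractions. Hence

$$\mathbb E\|\psi(m)-U^{2m}\psi(0)\|^2=2-2\langle U^{2m}\psi(0),(\mathbb EV_1)^m\psi(0)\rangle\le Cm\varepsilon^2 .$$

For unit vectors, $\|xx^{\rm T}-yy^{\rm T}\|_F\le2\|x-y\|$. The claim follows by convexity.

(ii) Let $\bar\ell=\mathbb E\,\ell(\rho)$ and $Y_m=\frac1{t-m}\sum_{n=0}^{t-m-1}\Phi^nX_m$. Given the walk up to time $m$, the conditional expectation of $X_{m+n}$ is $\Phi^nX_m$. Thus $(t-m)\,\mathbb E\,\ell(Y_m)\le t\bar\ell$, and

$$\mathbb E\|\rho\|_F^2\le\frac2{t^2}\sum_{m\le m'<t}\mathbb E\langle X_m,X_{m'}\rangle=\frac2{t^2}\sum_{m<t}(t-m)\,\mathbb E\langle X_m,Y_m\rangle .$$

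Now $\langle X_m,Y_m\rangle\le1/d_k+\|Y_m-P_k/d_k\|_F$. Lemma 5.4 therefore yields

$$\mathbb E\|\rho\|_F^2\le\frac{1+1/t}{d_k}+C\big(\varepsilon+(t\varepsilon^{2k})^{-1/2}\big)+4\bar\ell .$$

We also have

$$\mathbb E\|\rho-P_k/d_k\|_F^2=\mathbb E\|\rho\|_F^2-\frac{1-2\bar\ell}{d_k}.$$

Since $1/t\le(t\varepsilon^{2k})^{-1/2}$, Lemma 5.6 gives (4.1). If $K_k=K_\infty$, then $\bar\ell=0$.

For the almost sure statement we use a standard martingale argument (compare [9]).

**Lemma 5.7.** *Let $V_1,V_2,\dots$ be i.i.d. orthogonal matrices preserving a subspace $K$ that contains $\psi(0)$. Suppose that the only traceless symmetric matrix supported on $K$ and fixed by $\Phi$ is zero. Then the time-averaged state converges almost surely to $P/\dim K$, where $P$ is the orthogonal projection onto $K$.*

*Proof.* Since $\Phi P=P$,

$$(I-\Phi)\Big(\frac1t\sum_{m<t}X_m-\frac P{\dim K}\Big)=\frac{X_0-X_t}t+\frac1t\sum_{m<t}(X_{m+1}-\Phi X_m).$$

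The last sum consists of bounded martingale differences, so the right-hand side tends to zero almost surely. By hypothesis, $I-\Phi$ is invertible on the traceless symmetric matrices supported on $K$. ∎

(iii) Let $Y$ be traceless, symmetric, supported on $K_k$, and fixed by $\Phi$. Compressing the estimate of Lemma 5.3 to $K_k$, we find $c$ such that

$$\|Y\|_F\le\|Y-cP_k\|_F\le C\varepsilon\|Y\|_F .$$

So $Y=0$ for small $\varepsilon$, and Lemma 5.7 applies. ∎

### 5.5. Perturbation held for a whole time step

Now let $V_m=U(\varepsilon\xi_m)^2$, and write $U(\chi)^2=\sum_l\chi^lV^{(l)}$. We first show that a symmetric matrix $Y$ commuting with $V^{(0)},\dots,V^{(k)}$ is scalar on $K_k$.

As in Lemma 5.2, $Y$ is scalar on $\Pi$. It is therefore scalar on the smallest subspace $E\supset\Pi$ that is invariant under $V^{(0)},\dots,V^{(k)}$ and their transposes. Since $SV^{(l)}S=(V^{(l)})^{\rm T}$, the space $E$ is invariant under $S$.

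Let $\mathcal B$ be the algebra of complex matrices commuting with the orthogonal projection onto $E$. It contains $S$ and $V^{(0)},\dots,V^{(k)}$. By Lemma 5.1, it suffices to show that $B^{(l)}\in\mathcal B$ for $l\le k$.

Let $Q$ be the orthogonal projection onto $H_d^\perp$. By Lemma 3.1 and the hypothesis on $T$, two eigenvalues of $U$ sum to zero only if they are $1$ and $-1$. Hence $Q$ and $U(I-Q)$ are polynomials in $U^2$. It follows that $U=U(I-Q)-SQ\in\mathcal B$, and so $B^{(0)}\in\mathcal B$.

Let $1\le l\le k$, and suppose that $B^{(a)}\in\mathcal B$ for $a<l$. Then

$$UU^{(l)}+U^{(l)}U=V^{(l)}-\sum_{0<a<l}U^{(a)}U^{(l-a)}\in\mathcal B .$$

Multiplying on both sides by eigenprojections of $U$, we obtain $U^{(l)}-QU^{(l)}Q\in\mathcal B$. Moreover, $B(\chi)^2=B(\chi)$ and $B^{(0)}Q=0$ give

$$QU^{(l)}Q=2SQ\Big(\sum_{0<a<l}B^{(a)}B^{(l-a)}\Big)Q\in\mathcal B .$$

Thus $B^{(l)}=\frac12SU^{(l)}\in\mathcal B$, which completes the induction.

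Lemma 5.3 now follows as before, using the monomials $1,\xi_1,\dots,\xi_1^k$. In Lemma 5.6 we take $O_m=V_m$. Its eigenvalues other than $1$ have real part at most $2\|T(\varepsilon\xi_m)\|^2-1$, and again $\|V_1v-v\|\le C\varepsilon^{k+1}$. The rest of the proof is unchanged. This completes the proof of Theorem 4.1. ∎

### 5.6. Linear perturbation

We prove Corollary 4.1. Here $M=\mathbb R^N$ and

$$\Psi_l|j\rangle=\binom{1/2}{l}\sum_i\sqrt{g_{ji}}\,\Big(\frac{g^{(1)}_{ji}}{g_{ji}}\Big)^l|j,i\rangle .$$

By Vandermonde's determinant, these vectors are linearly independent for $1\le j\le N$ and $0\le l\le N-1$. Hence $(k+1)N\le d_k\le2(k+1)N$ for $k\le N-1$, and $K_{N-1}=\mathcal H$. This gives the first claim.

Since $B\le P_k\le I$, the hypothesis on $g_{j1}$ gives

$$\frac{N(1-N^{-2})}{d_k}<I^{[k]}(1)\le\frac N{d_k},$$

and the stated bounds follow. If $d_{k+1}>d_k$, then $d_k/d_{k+1}\le1-N^{-2}$, so $I^{[k+1]}(1)<I^{[k]}(1)$. The dimension rises from $d_1\le4N$ to $N^2$ in steps of at most $2N$. It therefore increases at least $N/2-2$ times. ∎

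### 5.7. Perturbation on the damping factor

We prove Theorem 4.2, beginning with (ii). Note that

$$L_1^{\rm T}L_1=D,\qquad L_0^{\rm T}L_0=NI-D,\qquad L_0^{\rm T}L_1=0,\qquad L_s^{\rm T}SL_{s'}=A_{ss'}. \tag{5.3}$$

Put $p_j=1-D_j/N$ and $\theta_j=\arcsin\sqrt{\beta p_j}$. By (3.1),

$$|\psi_j\rangle=\cos\theta_j\,\frac{L_1|j\rangle}{\sqrt{D_j}}+\sin\theta_j\,\frac{L_0|j\rangle}{\sqrt{N-D_j}}, \tag{5.4}$$

where the second term is absent if $D_j=N$.

*Proof of (ii).* By (5.4), each $\Psi_l$ has the form $L_1f(D)+L_0h(D)$ for some functions $f,h$. By (5.3), $M_A$ is then invariant under all $\Lambda_{ab}$ and $T_{ab}$. In particular it is invariant under $T$. As it contains $\mathbf e$, which is not orthogonal to the simple eigenvector $\varphi$, it contains $\varphi$. Thus $M\subset M_A$.

Conversely, $F_j=p_j/(\beta(1-\beta p_j))$ is strictly increasing in $p_j$. So every function of $D$ is a polynomial in $\Lambda_{11}$ and preserves $M$. If $D_j<N$, the vectors $\Psi_0|j\rangle$ and $\Psi_1|j\rangle$ form a basis of the plane spanned by $L_0|j\rangle$ and $L_1|j\rangle$. The change of basis depends only on $D_j$. If $D_j=N$, then $L_0|j\rangle=0$ and $L_1|j\rangle=\sqrt N\,\Psi_0|j\rangle$.

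Each $L_s$ therefore has the form $\Psi_0f(D)+\Psi_1h(D)$. It follows that $M$ is invariant under the $A_{ss'}$, and hence under their sum $J$. Since $J\varphi$ is a nonzero multiple of $\mathbf e$, we obtain $M=M_A$. The two representations also give $K_\infty\subset K_A\subset K_1$. ∎

*Proof of (i).* By (5.3) and (5.4), $K_A$ contains the initial state and is invariant under the walk for every damping factor. Choose $\alpha\ne\alpha'$ in the support and in $(0,1)$, with $G_\alpha$ non-reversible. Let $B,B'$ be the corresponding projections.

Let $Y$ be symmetric and fixed by $\Phi$. By (5.1) and continuity, $Y$ satisfies the hypothesis of Lemma 5.2 with $R_1=2B'-I$. So $Y$ is scalar on a subspace $E\supset\Pi$ that is invariant under $S$, $B$ and $B'$. We claim that $E$ is also invariant under the coefficient $B^{(1)}$ of the family $G_{\alpha+\chi}$.

Let $|\nu_j\rangle$ be the derivative of (5.4) with respect to $\theta_j$, and set $\nu_j=0$ if $D_j=N$. Put $\omega_j=\theta_j(\alpha')-\theta_j(\alpha)$. Then

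$$BB'B=\sum_j\cos^2\omega_j\,|\psi_j\rangle\langle\psi_j|,\qquad (I-B)B'B=\sum_j\sin\omega_j\cos\omega_j\,|\nu_j\rangle\langle\psi_j| .$$

The derivative $\partial_p\arcsin\sqrt{\beta p}=\frac12\sqrt{\beta/(p(1-\beta p))}$ is strictly increasing in $\beta$. Hence $|\omega_j|\in[0,\pi/2)$ is a strictly increasing function of $p_j$, and it vanishes only at $p_j=0$. By interpolation there is a polynomial $q$ such that

$$(I-B)B'B\;q(BB'B)=\sum_j\frac{\partial\theta_j}{\partial\alpha}|\nu_j\rangle\langle\psi_j|=\Psi_1\Psi_0^{\rm T}.$$

Adding the transpose gives $B^{(1)}$, which proves the claim.

By Lemma 5.1 and part (ii), $Y$ is scalar on $K_A$. Lemma 5.7 now gives the convergence of the state.

Identify $|j,i\rangle$ with the edge $[j,i]$ of $\Gamma$, oriented from left to right. Then $L_s|j\rangle$ and $SL_s|i\rangle$ are the indicator vectors of the edges at $(j,s)$ and at $(i,s)'$. These vectors span the cut space $K_\Gamma$ of $\Gamma$, which has dimension $d$. For a nondegenerate web, $K_A=K_\Gamma$.

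Let $P_\Gamma$ be the orthogonal projection onto $K_\Gamma$. Kirchhoff's theorem [11, Section 4.2] states that an edge belongs to the uniform spanning tree with probability equal to the corresponding diagonal entry of $P_\Gamma$. Applied to each component, it gives, for every web,

$$\tau(i)=\frac1d\sum_j\langle j,i|P_\Gamma|j,i\rangle . \tag{5.5}$$

This identifies the limit of the rank. ∎

*Proof of (iii).* Luh and O'Rourke [10, Corollary 1.17] proved that, for this random web, $\mathbf e,A\mathbf e,\dots,A^{N-1}\mathbf e$ span $\mathbb R^N$ with probability $1-o(1)$. With probability $1-o(1)$ there is also no dangling page. Since $A=A_{10}+A_{11}$, the web is then nondegenerate.

Each of $\lfloor N/3\rfloor$ disjoint ordered triples independently forms an unreciprocated directed triangle with probability $1/64$. This gives non-reversibility.

Finally, take left vertices $(j,s)$ and $(j',s')$ with $j\ne j'$. Each other page $i$ independently satisfies $a_{ji}=s$, $a_{j'i}=s'$ and $a_{ij}=a_{ij'}$ with probability $1/8$. Such a page supplies a common neighbour. By a union bound, all left vertices lie in one component with probability $1-o(1)$. The vertices $(i,s)'$ and $(i,s)$ have equal degrees, so $\Gamma$ is then connected. ∎

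### 5.8. Estimates for the tree rank

We prove Proposition 4.1.

(i) The operation only interchanges the labels $(j,0)$ and $(j,1)$ on each side of $\Gamma$.

(ii) Make the $r$ pages dangling, and let $K^\circ$ be the cut space of the resulting web, with projection $P^\circ$. Since $\sum_i|j,i\rangle=(L_0+L_1)|j\rangle$, the space $K^\circ$ lies in both original cut spaces, with codimension at most $2r$ in each. By (5.5), both $\tau(i)$ and $\tau'(i)$ are at least

$$\frac1{\max(d,d')}\sum_j\langle j,i|P^\circ|j,i\rangle .$$

These lower bounds sum over $i$ to at least $1-2r/\max(d,d')$, which proves the first inequality. Making all pages dangling shows that $d\ge2N-1$.

(iii) Put $n_{j1}=D_j$ and $n_{j0}=N-D_j$. Let $Z$ be the matrix with the $4N$ unit columns $L_s|j\rangle/\sqrt{n_{js}}$ and $SL_s|j\rangle/\sqrt{n_{js}}$. Then

$$Z^{\rm T}Z=\begin{pmatrix}I&X\\X&I\end{pmatrix},\qquad X_{(j,s),(i,s')}=\frac{(A_{ss'})_{ji}}{\sqrt{n_{js}n_{is'}}}.$$

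Here $A_{11}=0$, $A_{10}=A$ and $A_{00}=J-A-A^{\rm T}$. The Cauchy–Schwarz inequality gives $\|D^{-1/2}A\|\le\sqrt\Delta$ and $\|A\|\le\Delta$. So $X$ is within $O(\delta)$ of the rank-one matrix whose only nonzero block is $J/N$. The vector $(\sqrt{n_{js}})$ is an eigenvector of $X$ with eigenvalue $1$. By Weyl's inequality, all other eigenvalues of $X$ are $O(\delta)$.

For small $\delta$, it follows that $ZZ^{\rm T}$ has rank $d=4N-1$. It has the eigenvalue $2$ on the unit vector $z=N^{-1}\sum_{j,i}|j,i\rangle$, and its other nonzero eigenvalues are $1+O(\delta)$. Thus

$$(1-O(\delta))P_\Gamma\le ZZ^{\rm T}-zz^{\rm T}\le(1+O(\delta))P_\Gamma .$$

Moreover,

$$\sum_j\langle j,i|ZZ^{\rm T}-zz^{\rm T}|j,i\rangle=w_i+\sum_j\frac{1-a_{ji}}{N-D_j}+2-\frac1N=w_i+3+O(\delta^2).$$

Together with (5.5), this proves (4.2).

For (4.3), observe that entrywise

$$0\le T-\beta J/N\le N^{-1/2}\big(D^{-1/2}A+A^{\rm T}D^{-1/2}\big).$$

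So $\|T-\beta J/N\|\le2\delta$. Hence $\lambda_1=\beta+O(\delta)$ and $\|\varphi-N^{-1/2}\mathbf e\|=O_\alpha(\delta)$.

Replacing the initial state by $\Psi\varphi$ therefore changes the rank vector by $O_\alpha(\delta)$ in $\ell^1$, uniformly in time. The new state rotates in $\Pi$, so its time average tends to half the projection onto $\Pi$. Using the basis $\Psi\varphi,S\Psi\varphi$, whose inner product is $\lambda_1$, we find that the resulting rank of page $i$ is

$$\frac{\sum_j\varphi_j^2g_{ji}+(1-2\lambda_1^2)\varphi_i^2}{2(1-\lambda_1^2)} .$$

Replace each $\varphi_j^2$ by $1/N$ and $\lambda_1$ by $\beta$, at a further cost of $O_\alpha(\delta)$ in $\ell^1$. Since $\sum_jg_{ji}=\alpha w_i+\beta$ and $1-\beta^2=\alpha(2-\alpha)$, we obtain (4.3). ∎

## 6. Conclusion

Under a centred fluctuating perturbation of size $\varepsilon$, quantum PageRank keeps its intended value for $1\ll t\ll\varepsilon^{-2}$. It then passes through explicit plateaus, one for each order of the Taylor expansion, until the spaces $K_k$ stop growing. When the damping factor fluctuates, the final ranking on almost every web is a spanning-tree statistic in which that factor no longer appears.

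The constants in Theorem 4.1 depend on $N$ and on the perturbed family, and we have not estimated their growth. It remains to determine how the transition times scale with the size of the web, and to treat reversible Google matrices and noise with long correlations.
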